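# MINIMAX R-STAGE STRATEGIES FOR TRANSMISSION OVER AN UNKNOWN CHANNEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unknown memoryless channel is used $T$ times in $r$ stages, and the sender sees the outputs only between stages. The loss is the shortfall of the expected number of delivered bits from $T$ times the capacity. The minimax risk is determined, up to a logarithmic factor, for all finite alphabets and every $r$. With three or more input letters it is $T^\alpha$, where $\alpha=2^{r-1}/(2^r-1)$, as in the $r$-stage bandit problem. With two letters the exponents for $r=2,3,\dots$ are $2/3,\ 1/2,\ 1/3,\ 2/7,\ 1/4,\dots$ and tend to zero. More generally, channels fall into three classes, whose exponents are found for every $r$ and tend to $1/2$, $1/3$ and $0$. For a known noisy channel the exponent is $2^{-r}$.

**Keywords:** information transmission, unknown channel, feedback, multi-armed bandit, minimax risk, multistage strategies

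## 1. INTRODUCTION

Suppose that a sender has $K\ge2$ input letters and may use a noisy line $T$ times, where $T$ is large. The letter $x$ is received as $y$ with probability $W(y|x)$, independently of the past. Neither side knows the matrix $W$. The sender holds a long queue of bits and wants to deliver as long an initial part of it as possible. Even with $W$ known and instant feedback, essentially no more than $TC(W)$ bits can be delivered on average, where $C(W)$ is the capacity. We ask how much of this amount must be lost when the outputs are reported back only $r-1$ times.

Kolnogorov and Melnikova (2007) posed the problem of $r$-stage transmission without coding. In their model each of $K$ methods passes a package correctly with an unknown probability, and the correct packages are counted. This is a multi-armed bandit. Their strategy loses $T^\alpha$, up to a logarithmic factor, with $\alpha=2^{r-1}/(2^r-1)$. Perchet *et al.* (2016) and Gao *et al.* (2019) obtained the same exponent together with general lower bounds.

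In information theory, the mean number of bits delivered in a fixed time was studied by Verdú and Shamai (2010). Feedback schemes that adapt the rate to an unknown channel were given by Tchamkerten and Telatar (2006) and Eswaran *et al.* (2010). Lomnitz and Feder (2013) also adapt the input distribution and lose $o(T)$ bits, even on arbitrarily varying channels. These schemes need a growing number of opportunities for feedback. Yavas *et al.* (2024) allow a bounded number, for a known channel and a message of fixed size. None of these works gives the order of the minimax loss for a given $r$.

Coding changes the bandit problem in two ways. First, the income from a mixture of letters is a concave function of the mixture, so small mistakes may be much cheaper than in a bandit. Second, the sender must decide how many bits to put into a stage before learning how noisy that stage was.

The case $r=2$ shows the simplest balance. Send $\tau$ training letters, estimate $W$, and then use a code slightly below the estimated capacity. About $\tau+T/\sqrt\tau$ bits are lost, which gives $T^{2/3}$. For general $r$ the strategy has three parts.

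**Learning Stages:** The stages grow in length. Each letter is used, up to a constant factor, as often as is compatible with a small loss.

**Main Stage:** This stage takes almost all the time. If further stages follow, the sender deliberately transmits slightly more bits than the channel can carry.

**Closing Stages:** The stages shrink in length. Each one removes the ambiguity left by its predecessor and fills the remaining room with new bits. The last one is sent at a safe rate.

Removing the receiver's ambiguity in later blocks is an idea of Ahlswede (1973); see also Ooi and Wornell (1998). Here we find how the $r$ stages should be divided between learning and closing, and prove that no strategy has a better exponent.

Section 2 states the results and gives examples. Section 3 contains the proofs, and Section 4 a discussion.

## 2. ASYMPTOTIC ESTIMATES OF THE MINIMAX RISK AND STAGE LENGTHS

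Let the output alphabet $\mathcal Y$ be finite, with at least two letters. The source $B$ consists of $N=T^2$ fair bits, far more than the channel can carry. Both sides share a random variable $\omega$ independent of $B$. Inputs and outputs are denoted by $X_n,Y_n$, and $Y^t=(Y_1,\dots,Y_t)$.

An *$r$-stage strategy* $\pi$ uses instants $0=t_0\le t_1\le\dots\le t_r=T$. At the instant $t_{i-1}$ the sender chooses $t_i$ and the inputs $X_{t_{i-1}+1},\dots,X_{t_i}$ as functions of $(B,\omega,Y^{t_{i-1}})$. We call $t_1,\dots,t_{r-1}$ the *feedback instants*. At the end the receiver outputs a binary word, which is a function of $(\omega,Y^T)$. Let $\Lambda$ be the length of the longest common prefix of this word and $B$. The loss, and the minimax risk on a set $\Theta$ of channels, are

$$L_T(\pi,W)=TC(W)-\mathbf E_{\pi,W}\Lambda,\qquad R_T(\Theta)=\inf_\pi\sup_{W\in\Theta}L_T(\pi,W).$$

For fixed $r$, we say that $\Theta$ *has exponent* $\alpha$ if there are $c_1,c_2>0$ such that, for all large $T$,

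$$c_1T^\alpha\le R_T(\Theta)\le c_2T^\alpha\ln^{10}T.$$

In the strategies constructed below, the whole output word is correct with probability at least $1-1/T$. The results therefore remain true if this is required.

We write $\log$ for the binary logarithm, $D$ for relative entropy and $W_x$ for a row of $W$. An input distribution $P$ has output distribution $PW$ and mutual information $I(P,W)$. It is optimal, that is $I(P,W)=C(W)$, if and only if every letter of its support maximizes $D(W_x\|PW)$. All optimal inputs give the same output distribution $Q_W$ (Gallager, 1968, Section 4.5). Put

$$\gamma_x=C(W)-D(W_x\|Q_W)\ge0,$$

and call the letter $x$ *active* if $\gamma_x=0$.

Call a channel *proper* if its capacity and all its entries are positive. A proper channel is

- *tied* if the rows of its active letters are linearly dependent;
- *marginal* if it is not tied and its optimal input gives probability zero to some active letter;
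- *regular* otherwise.

These classes are listed from hardest to easiest. With each class associate a sequence, by setting $a_0=0$ and, for $j\ge1$,

$$a_j=2-2^{1-j}\ \text{(tied)},\qquad a_j=3-2^{2-j}\ \text{(marginal)},\qquad a_j=j\ \text{(regular)}.\tag{1}$$

The *exponent of the class* is $\alpha=1/g$, where

$$g=\min_{j,k\ge0,\ j+k=r-1}\ \max\left(a_j,\ 2^k+\frac{a_j}{2}\right).\tag{2}$$

**Theorem 2.1.** *The set of all channels with given alphabets has the regular exponent if $K=2$ and the tied exponent if $K\ge3$.*

**Theorem 2.2.** *Let $\Theta$ be a compact set of proper channels. Suppose that the hardest class present in $\Theta$ is also present in the interior of $\Theta$, taken in the set of all stochastic matrices. Then $\Theta$ has the exponent of that class.*

**Theorem 2.3.** *(a) A single proper channel has exponent $2^{-r}$.*

*(b) Let $\Theta$ be a compact set of proper channels, each with pairwise distinct rows. If they have a common optimal input and their capacities are not all equal, then $\Theta$ has exponent $2^{1-r}$.*

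**Corollary 2.4.** *If the number of stages is unrestricted, the minimax risk in Theorem 2.2 is $T^{1/2+o(1)}$ in the tied case, $T^{1/3+o(1)}$ in the marginal case, and at most $T^{o(1)}$ in the regular case.*

Formula (2) gives $\alpha=2^{r-1}/(2^r-1)$ in the tied case and $\alpha=1/(3-2^{3-r})$ in the marginal case with $r\ge3$. In the regular case $1/\alpha=r-\log r+O(1)$. Some values appear in Tables 1 and 2.

Table 1. Exponents of the minimax risk

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | limit |
|---|---|---|---|---|---|---|---|
| tied | 1 | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 | 1/2 |
| marginal | 1 | 2/3 | 1/2 | 2/5 | 4/11 | 8/23 | 1/3 |
| regular | 1 | 2/3 | 1/2 | 1/3 | 2/7 | 1/4 | 0 |
| common optimal input | 1 | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 | 0 |
| known channel | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 | 1/64 | 0 |

Table 2. Stage lengths in the regular case of Theorem 2.2, without logarithmic factors

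| $r$ | learning | main | closing |
|---|---|---|---|
| 3 | $T^{1/2}$ | $T$ | $T^{3/4}$ |
| 4 | $T^{1/3},\ T^{2/3}$ | $T$ | $T^{2/3}$ |
| 5 | $T^{2/7},\ T^{4/7},\ T^{6/7}$ | $T$ | $T^{4/7}$ |
| 6 | $T^{1/4},\ T^{1/2},\ T^{3/4}$ | $T$ | $T^{5/8},\ T^{5/16}$ |

All three classes occur. Every proper channel with $K=2$ is regular. For $K\ge3$, a proper channel with $W_1\ne W_2=\dots=W_K$ is tied; it is the analogue of a bandit with equally good arms. The channel with rows $(0.8,0.1,0.1)$, $(0.1,0.8,0.1)$ and $(\frac{1-z}2,\frac{1-z}2,z)$ is marginal at the value $z\approx0.4$ where the third letter first becomes active. Theorem 2.3(b) covers binary symmetric channels whose error probability ranges over a closed subinterval of $(0,1/2)$.

The lower estimates rest on showing that certain time intervals must contain a feedback instant. If the loss is $\rho$, the $j$-th instant cannot come much later than $\rho^{a_j}$. After $j$ learning stages, the total number of deliverable bits is therefore uncertain by about $T\rho^{-a_j/2}$. Each closing stage can at best replace this uncertainty by its square root, and what is left at the end is lost. These constraints give (2).

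## 3. PROOFS

### 3.1 Auxiliary estimates

Throughout, $T$ is large, $\lambda=\ln T$, and $|\cdot|$ is the Euclidean norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the alphabets, $r$ and $\Theta$. Where channels are assumed proper, the constants may also depend on positive lower bounds for their entries and capacities.

Recall that $D(p\|q)\asymp|p-q|^2$ when the entries of $q$ are bounded away from zero. For every positive distribution $Q$,

$$I(P,W)=\sum_xP(x)D(W_x\|Q)-D(PW\|Q).\tag{3}$$

Put $G_W(P)=C(W)-I(P,W)$, a convex function of $P$. For proper $W$, (3) gives

$$G_W(P)=\sum_xP(x)\gamma_x+D(PW\|Q_W).\tag{4}$$

To *stretch* a row by $\varepsilon$ means to replace $W_x$ by $W_x+\varepsilon(W_x-Q_W)$. By convexity, for small $\varepsilon>0$ this multiplies its divergence from $Q_W$ by at least $1+\varepsilon$.

**Lemma 3.1.** *The proper channels that are not tied form an open set, and so do the regular ones. On a compact set of proper channels that are not tied, the optimal input $P_W$ is unique and continuous in $W$, and*

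$$G_W(P)\gtrsim|P-P_W|^2.\tag{5}$$

*Proof.* Since $Q_W$ is unique, $Q_W$ and $\gamma_x$ are continuous in $W$. Let $P_W$ be any optimal input and $v=P-P_W$. If $\gamma_x>0$ then $P_W(x)=0$, so (4) gives

$$G_W(P)\gtrsim\sum_x\gamma_xv_x^2+|vW|^2.$$

This quadratic form is continuous in $W$, and is positive definite exactly when $W$ is not tied. Openness, (5) and uniqueness follow, and uniqueness implies continuity. Among these channels, regularity is the open condition that $P_W(x)+\gamma_x>0$ for all $x$. ∎

For $K=2$ identify $P$ with $p=P(1)$. Every channel with two inputs has an optimal $p$ in $[1/e,1-1/e]$ (Majani and Rumsey, 1991), and we always choose one there.

**Lemma 3.2.** *Let $K=2$, let $W,V$ be arbitrary channels, and put $h=\max_{x,y}|\sqrt{V(y|x)}-\sqrt{W(y|x)}|$. On $[1/4,3/4]$ the function $I(\cdot,W)$ is Lipschitz and*

$$|I(p,V)-I(p,W)|\lesssim h\sqrt{C(W)}+h^2.\tag{6}$$

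*The same bound holds for $|C(V)-C(W)|$. If $\hat p$ is optimal for $V$, then $G_W(\hat p)\lesssim h^2$. All constants depend only on $|\mathcal Y|$.*

*Proof.* With $\phi(z)=z\log z$, put

$$f(p,\xi,\zeta)=p\phi(\xi^2)+(1-p)\phi(\zeta^2)-\phi\big(p\xi^2+(1-p)\zeta^2\big).$$

Then $I(p,W)=\sum_yf\big(p,\sqrt{W(y|1)},\sqrt{W(y|2)}\big)$. For $p\in[1/4,3/4]$, both $f$ and $\partial_pf$ are homogeneous of degree two in $(\xi,\zeta)$. They are continuously differentiable on the closed quadrant and smooth inside it. They vanish on the diagonal together with their gradients in $(\xi,\zeta)$. By compactness of the unit arc and homogeneity, these gradients are $O(|\xi-\zeta|)$, and the functions themselves are $O(|\xi-\zeta|^2)$.

Put $d=|\sqrt{W_1}-\sqrt{W_2}|$. We obtain the Lipschitz property and $C(W)\lesssim d^2$. Integrating the gradients along segments shows that $I$ and $\partial_pI$ change by $O(hd+h^2)$ when $W$ is replaced by $V$.

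For all $p\in(0,1)$,

$$-\partial_p^2I(p,W)=\log e\sum_y\frac{(W(y|1)-W(y|2))^2}{PW(y)}\ge d^2.$$

Hence $C(W)\ge d^2/8$, which gives (6) and the bound for capacities. If $p^*$ is optimal for $W$, then

$$\tfrac12d^2(\hat p-p^*)^2\le G_W(\hat p)\lesssim|\hat p-p^*|(hd+h^2).$$

For $h\le d$ this yields $G_W(\hat p)\lesssim h^2$. For $h>d$ use $G_W\le C(W)\lesssim d^2$. ∎

The next lemma combines the tensorization of channel comparisons (Körner and Marton, 1977) with a comparison to an erasure channel, a device also used by Polyanskiy and Wu (2017).

**Lemma 3.3.** *Let $W,W'$ be proper and $|W'_x-W'_{x'}|\lesssim|W_x-W_{x'}|$ for all $x,x'$. Let a random word $X^m$ produce the outputs $Y^m$ and $Y'^m$ in these channels, without feedback. Then $I(X^m;Y'^m)\lesssim I(X^m;Y^m)$, uniformly in $m$ and in the law of $X^m$.*

*Proof.* We have

$$I(P,W)\asymp\sum_xP(x)|W_x-PW|^2=\tfrac12\sum_{x,x'}P(x)P(x')|W_x-W_{x'}|^2.$$

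So $I(P,W')\le\kappa I(P,W)$ for all $P$ and some constant $\kappa\ge1$. Let $W''$ be $W'$ followed by an erasure with probability $1-1/\kappa$. Then $I(P,W'')\le I(P,W)$ for all $P$.

Apply this to one coordinate, conditionally on all other outputs. By the chain rule, replacing $W$ by $W''$ in that coordinate does not increase the information about $X^m$. Repeating the replacement gives $I(X^m;Y''^m)\le I(X^m;Y^m)$.

Since conditioning reduces entropy, every set $\mathcal S$ of coordinates satisfies

$$I(X^m;Y'_{\mathcal S})\ge\sum_{n\in\mathcal S}\big[H(Y'_n|Y'^{n-1})-H(Y'_n|X_n)\big].$$

Averaging over the unerased set gives $I(X^m;Y''^m)\ge I(X^m;Y'^m)/\kappa$. ∎

Now fix a strategy, with any number of stages, and put

$$\ell=\lambda+\max\Big(0,\ \sup_{W\in\Theta}L_T(\pi,W)\Big).$$

Let $\mathbf P,\mathbf E$ refer to a proper channel $W\in\Theta$, and write $C=C(W)$. Let $\hat P_t$ be the empirical distribution of $X_1,\dots,X_t$, and put

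$$\Gamma=\sum_{n\le T}\gamma_{X_n},\qquad M_t=\sum_{n\le t}\left[\log\frac{W(Y_n|X_n)}{Q_W(Y_n)}-D(W_{X_n}\|Q_W)\right].$$

The process $M_t$ is a martingale with bounded increments.

**Lemma 3.4.** *For $1\le t\le T$,*

$$\mathbf E\Gamma\lesssim\ell,\qquad\mathbf E|\Lambda-TC-M_T|\lesssim\ell,\qquad t\,\mathbf EG_W(\hat P_t)\lesssim\ell.\tag{7}$$

*Proof.* For a positive distribution $\mathsf Q$ on $\mathcal Y^T$ put $S_{\mathsf Q}=\log\big(\prod_nW(Y_n|X_n)/\mathsf Q(Y^T)\big)$. A fixed word agrees with the first $n$ bits of $B$ with probability at most $2^{-n}$. Therefore

$$\mathbf E\,2^{\Lambda-S_{\mathsf Q}}=\sum_{y\in\mathcal Y^T}\mathsf Q(y)\,\mathbf E_{B,\omega}2^{\Lambda(B,\omega,y)}\le N+1.$$

By Jensen's inequality,

$$\mathbf E(\Lambda-S_{\mathsf Q})_+\le\log(N+2).\tag{8}$$

For $\mathsf Q=Q_W^{\otimes T}$ we get $S_{\mathsf Q}=S:=TC-\Gamma+M_T$, and $\mathbf E(S-\Lambda)\le\ell-\mathbf E\Gamma$. Together with (8), this gives $\mathbf E\Gamma\lesssim\ell$ and $\mathbf E|S-\Lambda|\lesssim\ell$, and hence the first two estimates.

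Next let $\mathsf Q$ be the uniform mixture of $q^{\otimes t}\otimes Q_W^{\otimes(T-t)}$ over all empirical distributions $q$ of $t$ outputs. If $\hat Q_t$ is the empirical distribution of $Y^t$, then

$$S_{\mathsf Q}\le S-tD(\hat Q_t\|Q_W)+O(\lambda).$$

So (8) gives $t\,\mathbf ED(\hat Q_t\|Q_W)\lesssim\ell$. Also $\mathbf E|\hat Q_t-\hat P_tW|^2\le1/t$, by orthogonality of martingale increments. Thus $t\,\mathbf ED(\hat P_tW\|Q_W)\lesssim\ell$, and (4) completes the proof. ∎

For integers $0\le s\le t\le T$, let $A=A(s,t)$ be the event that no feedback instant lies strictly between $s$ and $t$. It is determined by $Z_s=(B,\omega,Y^s)$. On $A$, all inputs up to time $t$ are functions of $Z_s$.

The following lemma says that a good strategy cannot profit from an improvement of the channel which the sender learns about too late. For erasure channels without feedback, a restriction of this kind is the priority encoding inequality of Albanese *et al.* (1996).

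**Lemma 3.5.** *Let $W,W'$ be as in Lemma 3.3. Let $\mathbf P',\mathbf E'$ refer to the channel that equals $W$ up to time $s$ and $W'$ afterwards. Let $\nu\in\{0,\dots,N\}$ be a function of $Z_s$ that equals $N$ outside $A$. Then*

$$\mathbf E'(\Lambda-\nu)_+\lesssim\mathbf E(\Lambda-\nu)_++\ell+T-t.\tag{9}$$

*Proof.* Denote the expectations on the left and right by $\mu'$ and $\mu$. Put $U=(\omega,Y^s,1_A,\nu,B_1,\dots,B_\nu)$ and $Y_+=(Y_{s+1},\dots,Y_T)$. The pair $(B,U)$ has the same law under $\mathbf P$ and $\mathbf P'$.

Each output adds at most $C$ bits of information about $B$, so

$$H(B|\omega,Y^T)\ge N-TC\ge N-\mathbf E\Lambda-\ell.$$

Given $(\omega,Y^T)$, the variable $U$ can be described by $1_A,\nu,\Lambda$ and $(\nu-\Lambda)_+$ further bits. Since $\Lambda+(\nu-\Lambda)_+=\nu+(\Lambda-\nu)_+$, it follows that

$$N-\mathbf E\nu-\mu-O(\ell)\le H(B|U,Y_+)\le H(B|U)\le N-\mathbf E\nu.\tag{10}$$

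In particular $I(B;Y_+|U)\le\mu+O(\ell)$.

The triple $(U,Y_+,\Lambda)$ determines the first $\max(\nu,\Lambda)$ bits of $B$. Hence, under $\mathbf P'$, we have $H'(B|U,Y_+)\le N-\mathbf E\nu-\mu'+O(\lambda)$. With (10) this gives

$$I'(B;Y_+|U)\ge\mu'-\mu-O(\ell).$$

Outside $A$, the variable $U$ determines $B$. On $A$, given $U$, the inputs at times $s+1,\dots,t$ are functions of $B$, so Lemma 3.3 applies to this block. The later outputs carry at most $(T-t)\log|\mathcal Y|$ bits. Thus $I'(B;Y_+|U)\lesssim I(B;Y_+|U)+T-t$, and (9) follows. ∎

### 3.2 Lower estimates of the minimax risk

Consider a sequence of strategies with $T\to\infty$. An interval $(s,t)$, depending on $T$, is *forced at $W$* if $\mathbf P(A(s,t))\to0$.

**Lemma 3.6.** *Let $W\in\Theta$ be proper. The interval $(s,t)$ is forced at $W$ in each of the following cases:*

*(a) $\ell+T-t=o(\sqrt{T-s})$;*

*(b) $W$ is interior to $\Theta$, $s=o(T)$, and $\ell+T-t=o(T/\sqrt{1+s})$;*

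*(c) $W$ has distinct rows, $\Theta$ contains a proper channel of larger capacity, $s=0$, and $\ell+T-t=o(T)$.*

*Proof.* (a) Put $m=T-s$, fix $b\ge1$, and obtain $W'$ by stretching all rows by $\varepsilon=b/\sqrt m$. It need not belong to $\Theta$. On $A$ take $\nu=\lceil(TC+M_s)_+\rceil$. By (7), $\mathbf E(\Lambda-\nu)_+\lesssim\ell+\sqrt m$. So for large $T$, (9) gives $\mathbf E'(\Lambda-\nu)_+\lesssim\sqrt m$, with a constant independent of $b$.

The second moment of $d\mathbf P'/d\mathbf P$ is at most $(1+O(\varepsilon^2))^m$, which is bounded. Events of vanishing $\mathbf P$-probability therefore have vanishing $\mathbf P'$-probability. By (7), $\Gamma$ and $\Lambda-TC-M_T$ are $o(\sqrt m)$ in $\mathbf P'$-probability. Also $\mathbf P'(TC+M_s<0)\to0$.

Under $\mathbf P'$, an increment of $M$ after time $s$ with input $x$ has conditional mean

$$\varepsilon\big[D(W_x\|Q_W)+D(Q_W\|W_x)\big]\ge\varepsilon(C-\gamma_x).$$

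Thus $M_T-M_s$ is at least $bC\sqrt m-\varepsilon\Gamma$ plus a martingale term of variance $O(m)$. Chebyshev's inequality gives

$$\mathbf P'\big(\Lambda-\nu\ge bC\sqrt m/2\big)\ge\mathbf P(A)-O(b^{-2})-o(1).$$

Hence $\limsup\mathbf P(A)\lesssim1/b$, and $b$ is arbitrary.

(b) Choose $\varepsilon$ with $\varepsilon\sqrt{1+s}\to0$ and $\ell+T-t+\sqrt T=o(\varepsilon T)$. Stretching all rows by $\varepsilon$ gives $W'\in\Theta$, and $C(W')\ge(1+\varepsilon)C$ by (3). On $A$ take $\nu=\lceil TC\rceil$. By (7) and (9), $\mathbf E'(\Lambda-\nu)_+=o(\varepsilon T)$.

If the channel is $W'$ at all times, then (7) shows that $\Lambda\ge\lceil TC\rceil+\varepsilon TC/2$ with probability tending to one. By Pinsker's inequality, this law is within $O(\varepsilon\sqrt s)=o(1)$ of $\mathbf P'$ in total variation. So $\mathbf E'(\Lambda-\nu)_+\ge(\mathbf P(A)-o(1))\varepsilon TC/2$, and $\mathbf P(A)\to0$.

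(c) Repeat (b) with the given channel as $W'$ and the constant $\varepsilon=C(W')/C-1$. Lemma 3.3 applies because the rows of $W$ are distinct. ∎

**Lemma 3.7.** *Suppose the interior of $\Theta$ contains a tied, marginal or regular channel. Put, respectively, $\psi=\sqrt s$, $\psi=\sqrt{s\ell}$ or $\psi=s$. Then the interior contains a proper channel $W$ at which every interval $(s,t)$ with $\ell(1+\psi)=o(t)$ is forced.*

*Proof.* In each case we find $W^1,W^2\in\Theta$ within $O(\varepsilon)$ of $W$ such that

$$G_{W^1}(P)+G_{W^2}(P)\ge\beta\quad\text{for all }P.$$

Let $n_s$ be the expected number of uses, under $W$ and up to time $s$, of the letters whose rows are modified. We claim that $(s,t)$ is forced if

$$\varepsilon\to0,\qquad\varepsilon^2n_s\to0,\qquad\ell=o(t\beta).\tag{11}$$

Indeed, $A$ is the union of the events $A\cap\{G_{W^i}(\hat P_t)\ge\beta/2\}$, $i=1,2$, and both are determined by $Z_s$. By (7), the $i$-th has probability $O(\ell/(t\beta))$ under $W^i$. The divergence of the law of $Z_s$ under $W$ from its law under $W^i$ is $O(\varepsilon^2n_s)$. So both events have vanishing probability under $W$.

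*Tied case.* We first move to a nearby channel with two optimal inputs. Let $\widetilde W$ be tied, with active set $\mathcal A$ and a nonzero relation $\sum_{x\in\mathcal A}v_x\widetilde W_x=0$. Then $\sum v_x=0$. Take $P$ with support $\mathcal A$, close to an optimal input, and put $Q=P\widetilde W$.

For $x\in\mathcal A$ put $W_x=Q+\theta_x(\widetilde W_x-Q)$, where $\theta_x$ is close to $1$ and $D(W_x\|Q)=C(\widetilde W)$. Such $\theta_x$ exists by the intermediate value theorem. Keep the other rows, whose divergences from $Q$ remain smaller. For all small $z$, the input proportional to $(P(x)+zv_x)/\theta_x$ on $\mathcal A$ has output $Q$, and is therefore optimal for $W$. Different $z$ give different inputs.

So $W$ has optimal inputs $P',P''$ with $P'(x_0)>P''(x_0)$ for some $x_0$. Obtain $W^1,W^2$ by stretching row $x_0$ by $\varepsilon$ and $-\varepsilon$. The divergence of this row from $Q_W$ becomes $C\pm\varepsilon d+O(\varepsilon^2)$, where $d\ge C>0$. By (3),

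$$C(W^1)+C(W^2)\ge I(P',W^1)+I(P'',W^2)=2C+\varepsilon d\,\big(P'(x_0)-P''(x_0)\big)+O(\varepsilon^2).$$

By Taylor's formula, $I(P,W^1)+I(P,W^2)\le2C+O(\varepsilon^2)$ for every $P$. Thus we may take $\beta\asymp\varepsilon$, and $n_s\le s$.

*Marginal case.* Let $W$ be marginal, with an active letter $x_0$ such that $P_W(x_0)=0$. Take $W^1=W$, and obtain $W^2$ by stretching row $x_0$ by $\varepsilon$. Mix $P_W$ with the letter $x_0$, giving the latter weight $p$. By (3) this input has information at least $C+p\varepsilon C-O(p^2)$ in $W^2$. Hence $C(W^2)-C\gtrsim\varepsilon^2$.

On the other hand, $I(P,W^2)\le C+O(\varepsilon P(x_0))$. So $G_{W^2}(P)\gtrsim\varepsilon^2$ if $P(x_0)$ is below a small multiple of $\varepsilon$. Otherwise $G_W(P)\gtrsim\varepsilon^2$ by (5). Thus $\beta\asymp\varepsilon^2$. By (5) and (7),

$$n_s=s\,\mathbf E\hat P_s(x_0)\lesssim\sqrt{s\ell}.$$

*Regular case.* Take a closed ball of regular channels in the interior of $\Theta$. We show that $P_W$ is not constant on it. If $P_W\equiv P$, take two letters $x,x'$ in the support of $P$. Then $D(W_x\|PW)=D(W_{x'}\|PW)$ on the ball and, by analyticity and continuity, for all channels. Let $W_x=(1,0,\dots,0)$ and let all other rows be $(z,1-z,0,\dots,0)$. The value $z=0$ forces $P(x)=1/2$. The value $z=1/2$ then gives $\log\frac43=\frac12\log\frac43$, which is false.

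So there are a segment $W(z)$, $0\le z\le1$, in the ball and a letter $x$ such that $f(z)=P_{W(z)}(x)$ satisfies $f(1)-f(0)=2c>0$. Let $z_0$ minimize $f(z)-cz$. Then $z_0<1$ and $f(z_0+\varepsilon)-f(z_0)\ge c\varepsilon$. Take $W=W^1=W(z_0)$ and $W^2=W(z_0+\varepsilon)$. By (5), $\beta\asymp\varepsilon^2$, and $n_s\le s$.

In each case the condition $\ell(1+\psi)=o(t)$ allows a choice of $\varepsilon$ satisfying (11). ∎

*Lower estimates in Theorems 2.1 and 2.2.* The interior of $\Theta$ contains a channel of the stated class. Take $W$ from Lemma 3.7. Suppose that $R_T(\Theta)\le o(T^\alpha)$ along a subsequence. Choose strategies with $\ell=o(T^\alpha)$, and a factor $z\to\infty$ such that $\rho=z\ell$ is still $o(T^\alpha)$. Then $\rho^g=o(T)$. Let $j,k$ attain the minimum in (2), and put

$$s_0=0,\qquad s_i=\lceil\rho^{a_i}\rceil\ \ (i\ge1),\qquad m_i=\lceil\rho^{2^i}/z\rceil\ \ (i\ge0).$$

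The following intervals are forced at $W$.

- The $j$ intervals $(s_i,s_{i+1})$, $0\le i<j$, by Lemma 3.7. Here we use $a_1=1$, and for $i\ge1$ the respective recursions $a_{i+1}=1+a_i/2$, $a_{i+1}=(3+a_i)/2$ and $a_{i+1}=1+a_i$.
- The interval $(s_j,T-m_k)$, by Lemma 3.6(b). Indeed, $\ell\le m_k$, and (2) gives $s_j=o(T)$ and $m_k\sqrt{1+s_j}=o(T)$.
- The $k$ intervals $(T-m_{i+1},T-m_i)$, $0\le i<k$, by Lemma 3.6(a), since $\ell\le m_i=o(\sqrt{m_{i+1}})$.

These $r$ intervals are disjoint, and with probability tending to one each contains a feedback instant. There are only $r-1$ such instants, a contradiction.

*Lower estimates in Theorem 2.3.* Argue in the same way with $g=2^r$ in (a) and $g=2^{r-1}$ in (b). In (a) use the intervals $(T-m_{i+1},T-m_i)$, $0\le i<r$. In (b) use those with $i<r-1$ together with $(0,T-m_{r-1})$, which is forced at a channel of least capacity by Lemma 3.6(c).

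*Lower estimates in Corollary 2.4.* Lemma 3.7 does not restrict the number of stages, and the empty interval with $s=t=T$ is never forced. Hence $\ell\sqrt T\gtrsim T$ in the tied case and $\ell\sqrt{T\ell}\gtrsim T$ in the marginal case. ∎

### 3.3 Upper estimates of the minimax risk

All estimates in this subsection are uniform over the true channel $W\in\Theta$. The bound is trivial for $\alpha=1$, so assume $\alpha<1$.

**The code.** A *composition* for a stage of length $\tau$ is a distribution $P$ with all $\tau P(x)$ integers. To *round* a distribution $P$ means to choose a composition that is at least $(1-K/\tau)P$ in every coordinate. This moves $P$ by $O(1/\tau)$ and, by convexity, increases $G_W$ by at most $O(1/\tau)$.

For every stage, composition $P$ and binary word $w$ of length at most $N$, let $\omega$ contain an independent, uniformly random codeword of composition $P$. The *score* of $(P,w)$ is the stage length times the empirical mutual information between this codeword and the output of the stage. By the method of types (Csiszár and Körner, 2011, Chapter 2), a codeword independent of the output has score at least $z$ with probability at most $T^{O(1)}2^{-z}$.

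In stage $i$, of length $\tau_i$, the sender transmits the codeword of a pair $(P_i,w_i)$, where $w_i$ has length $n_i$. Let $V_i$ be the empirical channel of this stage. The score of the transmitted pair is $J_i=\tau_iI(P_i,V_i)$. Let $\mathcal E$ be the event that in every stage:

(E1) $\big|\sqrt{V_i(y|x)}-\sqrt{W(y|x)}\big|\le\lambda/\sqrt{\tau_iP_i(x)}$ whenever $P_i(x)>0$;

(E2) no pair other than the transmitted one has a score exceeding the length of its word by $\lambda^2$ or more;

(E3) at most $2^{n_i-J_i+\lambda^2}$ other words of length $n_i$ have, with the composition $P_i$, score at least $J_i$.

Chernoff's bound, the union bound and Markov's inequality, respectively, give $\mathbf P(\mathcal E)\ge1-O(T^{-2})$. Outside $\mathcal E$, any rule below that cannot be carried out is replaced by an arbitrary one.

Each stage is either *open* or *closed*, and the last one is closed. The receiver will know the lengths and kinds of all stages. Before stage $i$, the sender forms a forecast $F_i$ of $J_i$ and a margin $u_i\ge\lambda^3$.

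In a closed stage, $n_i=\lfloor(F_i-u_i)_+\rfloor$. The receiver looks for a pair whose score exceeds the length of its word by at least $\lambda^2$, and takes the empty word if there is none.

In an open stage, $n_i=\lceil F_i+u_i\rceil$. After the feedback, the sender forms a *residue*. This is a self-delimiting description of $P_i$, $n_i$ and the rank of $w_i$ among the words of length $n_i$, ordered by decreasing score with ties broken lexicographically. The residue and the output determine $w_i$. By (E3), the residue needs at most $(n_i-J_i)_++2\lambda^2$ bits.

The word $w_i$ consists of the residue of stage $i-1$, if that stage was open, followed by the next unused bits of $B$. We shall arrange that, on $\mathcal E$,

$$|J_i-F_i|\le u_i/2\ \text{ for all }i,\qquad2u_i\le n_{i+1}\ \text{ for open }i.\tag{12}$$

Then each residue fits into the next word. The receiver decodes the closed stages by (E2), and the open stages backwards from their residues. The number of source bits recovered is the total length of the words minus that of the residues. So, on $\mathcal E$, the output is correct and

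$$\Lambda\ge\sum_iJ_i-2\sum_{i\text{ closed}}u_i-2r\lambda^2.$$

Convexity of information in the channel gives $\mathbf EJ_i\ge\mathbf E[\tau_iI(P_i,W)]$. Since $0\le J_i\le T\log K$, we obtain

$$L_T(\pi,W)\le\sup_{\mathcal E}\Big(\sum_i\tau_iG_W(P_i)+2\sum_{i\text{ closed}}u_i\Big)+O(\lambda^2).\tag{13}$$

We shall use two further bounds. For arbitrary channels, the modulus of continuity of $z\log z$ gives

$$|I(P,V)-I(P,W)|\lesssim\lambda\Big(\sum_xP(x)|V_x-W_x|+1/T\Big).\tag{14}$$

In particular, on $\mathcal E$,

$$|J_i-\tau_iI(P_i,W)|\lesssim\lambda^2\sqrt{\tau_i}.\tag{15}$$

From now on we work on $\mathcal E$.

**The stage lengths.** Put $\rho=T^\alpha$. Let $j\le r-1$ be the largest index with $a_j<g$, and put $k=r-1-j$. Since $g>1$, we have $j\ge1$. Moreover,

$$g\le2^k+a_j/2,\qquad g\le a_{j+1}.\tag{16}$$

The first inequality follows from (2). The second follows from the maximality of $j$ if $k>0$, and from $1+a_j/2\le a_{j+1}$ if $k=0$.

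There are $j$ learning stages, one main stage and $k$ closing stages. Let $\sigma\in(0,1]$ be a scale factor, equal to $1$ except in the proof of Theorem 2.1 for $K=2$. Put $\tau_0=1$ and

$$\begin{aligned}
\tau_i&=\lceil\rho^{a_i}\rceil,&u_i&=\lambda^3\tau_i\sqrt{\sigma/\tau_{i-1}}&&(1\le i\le j),\\
&&u_{j+1}&=\lambda^3T\sqrt{\sigma/\tau_j},\\
\tau_i&=\lceil\lambda u_{i-1}/\sigma\rceil,&u_i&=\lambda^3\sqrt{\sigma\tau_i}&&(j+2\le i\le r).
\end{aligned}\tag{17}$$

The main stage takes the remaining time. For $\sigma=1$ all other lengths are $o(T)$, so $\tau_{j+1}\sim T$. In the closing stages $u_i/(4\lambda^7)\le\sqrt{u_{i-1}/(4\lambda^7)}$. Hence, by (16),

$$u_r\le4\lambda^7\big(T/\sqrt{\tau_j}\big)^{2^{-k}}\le4\lambda^7\rho.\tag{18}$$

In stage 1 take the rounded uniform distribution and $F_1=0$. In a closing stage, round $P_{j+1}$ and take $F_i=\tau_iJ_{j+1}/\tau_{j+1}$. Such a stage contributes at most $\tau_{j+1}G_W(P_{j+1})+O(1)$ to the first sum in (13).

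**The inputs for Theorem 2.2, and for Theorem 2.1 with $K\ge3$.** In the tied case the argument applies to any set $\Theta$ of channels, proper or not. Write $G=G_W$, fix an optimal input $P_W$, and put

$$\eta_i=\lambda^5\rho/\tau_i,\qquad q_x(\eta)=\max\{P(x):G(P)\le\eta\}.$$

After stage $i\le j$, the sender picks any $\widehat W\in\Theta$ that satisfies (E1) for this stage in place of $W$. For each $x$ it finds a distribution maximizing $P(x)$ subject to $G_{\widehat W}(P)\le2\eta_{i+1}$. The composition $P_{i+1}$ is the rounded average of these $K$ distributions, and $F_{i+1}=\tau_{i+1}I(P_{i+1},\widehat W)$.

We prove by induction that, for $i\le j+1$,

$$G(P_i)\le4\eta_i,\qquad P_i(x)\ge q_x(\eta_i)/(2K)\quad\text{for all }x.\tag{19}$$

This is clear for $i=1$. Assume it for some $i\le j$, and put

$$\tau=\tau_i,\qquad e_x=|\widehat W_x-W_x|,\qquad\Delta(P)=I(P,\widehat W)-I(P,W).$$

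By (E1), $e_x\lesssim\lambda/\sqrt{\tau q_x(\eta_i)}$. It suffices to show that

$$|\Delta(P)-\Delta(P_W)|\le\tfrac14\big(G(P)+\eta_{i+1}\big)\quad\text{for all }P.\tag{20}$$

Indeed, (20) places $C(\widehat W)-I(P_W,\widehat W)$ in $[0,\eta_{i+1}/4]$, and so

$$\tfrac34G-\tfrac14\eta_{i+1}\le G_{\widehat W}\le\tfrac54G+\tfrac12\eta_{i+1}.$$

The set $\{G_{\widehat W}\le2\eta_{i+1}\}$ then contains $\{G\le\eta_{i+1}\}$ and lies in $\{G\le3\eta_{i+1}\}$. Averaging and rounding give (19) for $i+1$.

By (1), (16) and (17), in the tied, marginal and regular cases respectively,

$$\eta_{i+1}\gtrsim\lambda^5\tau^{-1/2},\qquad\eta_{i+1}\gtrsim\lambda^5(\tau\rho)^{-1/2},\qquad\eta_{i+1}\gtrsim\lambda^5\tau^{-1}.\tag{21}$$

*Tied case.* Mixing $P$ with $P_W$ and using convexity shows that $P(x)\le(1+G(P)/\eta_i)q_x(\eta_i)$. Hence (14) gives

$$|\Delta(P)|\lesssim\lambda^2\tau^{-1/2}\big(1+G(P)/\eta_i\big).\tag{22}$$

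This bound holds in all three cases. In the tied case it implies (20), by (21) and $\eta_{i+1}\le\eta_i$.

*Marginal case.* Put $v=P-P_W$. The derivative of $I(P,W)$ in the row $W_x$ is $P(x)\log(W_x/PW)$. On the segment from $W$ to $\widehat W$, this logarithm is bounded and Lipschitz in $P$. Using $P_W(x)\le q_x(\eta_i)$ and (5), we get

$$|\Delta(P)-\Delta(P_W)|\lesssim\sum_xe_x\big(|v_x|+P_W(x)|v|\big)\lesssim\sum_xe_x|v_x|+\lambda\sqrt{G(P)/\tau}.\tag{23}$$

By (4), mixing $P_W$ with the letter $x$, of weight $p$, gives $G\le p\gamma_x+O(p^2)$. Therefore $q_x(\eta_i)\ge q_x(\rho/\tau)\gtrsim\min\big(\sqrt{\rho/\tau},\ \rho/(\tau\gamma_x)\big)$, and

$$e_x^2\lesssim\lambda^2\big((\tau\rho)^{-1/2}+\gamma_x/\rho\big).\tag{24}$$

Also $v_x^2\lesssim G(P)$ and $\gamma_x|v_x|\le G(P)$. Since $\tau\ge\rho$, the right side of (23) is at most a constant times

$$\lambda G(P)^{1/2}(\tau\rho)^{-1/4}+\lambda G(P)^{3/4}\rho^{-1/2}.$$

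By Young's inequality, the left side of (20) is at most $G(P)/4+O\big(\lambda^2(\tau\rho)^{-1/2}+\lambda^4\rho^{-2}\big)$. As $\tau\le\rho^3$, (21) gives (20).

*Regular case.* The bounds (23) and (24) still hold. By compactness, each letter has either $P_W(x)\gtrsim1$ or $\gamma_x\gtrsim1$. In the first case $e_x|v_x|\lesssim\lambda\sqrt{G(P)/\tau}$. In the second case $|v_x|\lesssim G(P)$, and $e_x=o(1)$ by (24). So the left side of (20) is at most $G(P)/4+O(\lambda^2/\tau)$, and (21) gives (20).

This proves (19), so the first sum in (13) is $O(\lambda^5\rho)$. The first condition in (12) is clear in stage 1. In the other learning stages and the main stage it follows from (15), (19) and (22).

In the tied case $k=0$, and all stages are taken closed. Every margin is $O(\lambda^3\rho)$, so (13) gives the upper estimate.

In the other two cases all stages but the last are taken open. In a closing stage, the first condition in (12) follows from (15), because $I(\cdot,W)$ is Lipschitz for proper $W$. For $i\ge2$ we have $G(P_i)\to0$, so $J_i\asymp\tau_i$. Also $u_{i-1}+u_i=o(\tau_i)$ by (17). This gives the second condition in (12). Now (13) and (18) give the upper estimate.

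**The inputs for Theorem 2.1 with $K=2$.** Here the capacity and the entries of $W$ may be arbitrarily small. Use the regular sequence $a_i=i$. For $2\le i\le j+1$, let $P_i$ be the rounded optimal input of $V_{i-1}$. By (E1), Lemma 3.2 applies to $V_i$ with $h\le2\lambda/\sqrt{\tau_i}$. Thus, for $i\le j+1$,

$$\tau_iG_W(P_i)\lesssim\lambda^2\tau_i/\tau_{i-1}\lesssim\lambda^2\rho.$$

Let $i_0\le j$ be the first index with $C(V_{i_0})\ge\lambda^9/\tau_{i_0}$. The stages up to and including $i_0$ are *idle*: they are closed, with $F_i=0$ and $u_i=\lambda^{10}\rho$, so their words are empty. If there is no such index, all learning stages are idle and the remaining time forms one more idle stage.

If stage $i$ is idle, then either $i=1$ or the test failed after stage $i-1$. Lemma 3.2 gives $C(W)\lesssim\lambda^9/\tau_{i-1}$ and then $J_i\lesssim\lambda^9\rho$. So (12) holds for idle stages.

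If $i_0$ exists, put $\sigma=C(V_{i_0})$. By Lemma 3.2, $\sigma\sim C(W)$. The receiver can reconstruct the inputs of the idle stages one after another, so it knows $i_0$ and $\sigma$. For $i>i_0$ use (17), with all these stages open except the last. Take $F_i=\tau_iI(P_i,V_{i-1})$ for $i_0<i\le j+1$.

Since $\sigma\tau_j\ge\lambda^9$, we have

$$T/\tau_j\le u_{j+1}\le\lambda^{-3/2}\sigma T.$$

So the closing lengths are $o(T)$, and the corresponding products $\sigma\tau_i$ exceed a fixed positive power of $T$. For $i_0<i\le j+1$ we have $\sigma\tau_{i-1}\ge\lambda^9$. Lemma 3.2 and (17) now give, for every $i>i_0$,

$$|J_i-F_i|\lesssim\lambda^{-2}u_i,\qquad J_i\sim\sigma\tau_i,\qquad u_i=o(\sigma\tau_i).$$

Also $u_i=o(\sigma\tau_{i+1})$ for each open stage. Hence (12) holds, and (13) and (18) give the loss $O(\lambda^{10}\rho)$.

**Theorem 2.3 and Corollary 2.4.** Use the rounded common optimal input throughout, with all stages open except the last.

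In (a), start with the main stage, taking $F_1=\tau_1C(W)$ and $u_1=\lambda^3\sqrt T$. Follow it by $r-1$ closing stages as in (17).

In (b), start with $\tau_1=\lceil T/\lambda^4\rceil$, $F_1=0$ and $u_1=\lambda^3\tau_1$. Continue with the main stage, taking $F_2=\tau_2J_1/\tau_1$ and $u_2=\lambda^5\sqrt T$, and then $r-2$ closing stages.

In both cases (12) follows from (15) as before, and the first sum in (13) is $O(1)$. The recursion leading to (18) gives $u_r\le4\lambda^7T^\alpha$, with $\alpha=2^{-r}$ in (a) and $\alpha=2^{1-r}$ in (b).

The upper estimates in Corollary 2.4 follow from Theorem 2.2 by taking $r$ arbitrarily large. ∎

## 4. CONCLUSION

The exponent that Kolnogorov and Melnikova found for uncoded packages is also the exact exponent for coded transmission over a completely unknown channel with at least three inputs. Its limit $1/2$ is caused by ties between input distributions. Away from ties, feedback is worth much more. On a completely unknown channel with two inputs, three feedback instants reduce the loss to about $T^{1/3}$. With three inputs, no amount of feedback brings it below the order $T^{1/2}$.

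The intermediate limit $1/3$ comes from a letter on the verge of being useful. Using it with frequency $p$ costs about $Tp^2$ bits and leaves an uncertainty that costs about $1/p$ bits.

The closing stages have no counterpart in the bandit problem. They are needed even for a known channel, where each feedback instant halves the exponent. In the regular case, about $\log r$ of the $r$ stages are closing stages.

The constants and the exact logarithmic factors are not determined here. The codes are random, and no claim is made about their computational cost. The model allows the whole output to be reported at each feedback instant, and fixes the end of a stage when that stage begins. Feedback of limited size, and feedback triggered by the receiver during a stage, would need separate study.
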